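\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ch}{\mathsf c}
\newcommand{\Fn}[1]{\|#1\|_{\mathrm F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tW}{\underline{\mathbf W}}
\newcommand{\lk}{\operatorname{lk}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\stb}{r_{\mathrm{stb}}}
\newcommand{\xin}{x^{\mathrm{in}}}
\newcommand{\xout}{x^{\mathrm{out}}}
\newcommand{\risk}{\hat{\mathcal L}^{\mathrm{adv}}}

\title{Gradient Flow Need Not Minimize Rank:\\ Topological Locking in Deep Tensor and Fully Connected Networks}
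\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient flow on deep ReLU networks is widely expected to approach low-rank weights, and this bias has been used to explain standard and robust generalization. The supporting theorems, however, describe global maximizers of the margin, which the flow is not known to reach. We show that the expectation can fail for typical initializations, even on linearly separable data. For every $k$ and every depth $L\ge3$, we construct a network and a dataset such that, with high probability over the usual Gaussian initialization, the flow fits the data and keeps rank at least $k$ in each of its first $L-1$ layers forever. In contrast, every global margin maximizer has rank at most two and a margin that is larger by a factor exponential in $L$. For ReLU networks with t-product layers and identity initialization, adversarial training on linearly many examples keeps the harmonic mean of the stable ranks above one quarter of its largest possible value. Finally, we exhibit halfspace problems with arbitrarily many samples on which the global maximizer has no robust test error, while the flow stays near chance level at all times. The common cause is a linking number between the hidden representations of the two classes, which training conserves.
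\end{abstract}

\section{Introduction}

A popular account of generalization in deep learning has two steps: training implicitly lowers the rank of the weights, and low-rank networks generalize. The first step is a theorem for deep linear classifiers, where gradient flow (GF) drives every layer to rank one \cite{JT19,JT20}. It is also known for two-layer networks on nearly orthogonal data \cite{Frei23,Kou23}. For deep nonlinear networks, the main evidence is due to Timor, Vardi and Shamir \cite{Timor23}. They proved that a \emph{global} maximizer of the margin has small stable rank, on average over the layers, once the network is much deeper than necessary. Wang et al.\ \cite{Wang23} carried this argument over to adversarial training of networks with t-product layers (t-NNs), and made it the bridge between training and their robust generalization bounds.

Both papers go on to suggest that GF itself eventually reaches low-rank weights. This step has remained open, because GF is only known to approach a KKT point of the margin problem \cite{LL20,JT20,LZ22}. Suboptimal KKT points exist in deep networks, but the examples of Vardi, Shamir and Srebro \cite{VSS22} use specially chosen initial weights. Those authors ask whether such failures also occur from random initialization. We answer the following questions.

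\begin{itemize}[leftmargin=1.2em]
\item \textit{Can training preserve high rank for infinite time?} Yes. In Sec.~\ref{sec:law} we show that GF conserves a linking number, and that a nonzero linking number bounds many singular values from below.
\item \textit{Does GF from Gaussian initialization minimize rank, or nearly maximize the margin?} Not in general. In Sec.~\ref{sec:gauss} the flow keeps rank at least $k$ where the optimum has rank two, and its margin is exponentially suboptimal in the depth.
\item \textit{Does adversarial training make deep ReLU t-NNs approximately low-rank in the transformed domain?} Not in general. In Sec.~\ref{sec:id} one small dataset keeps the average stable rank within a factor of four of its maximum at all large depths.
\item \textit{Does the gap between GF and the optimum matter for generalization?} Yes. In Sec.~\ref{sec:gen} the optimum has zero robust test error, while GF has clean test error at least $1/2-\varepsilon$ at all times.
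\end{itemize}

We do not assume that GF fits the data, since this is part of each conclusion. Our networks contain a layer that is narrower than the input, and their last hidden layer is wide. Sec.~\ref{sec:end} discusses this restriction.

\section{Notations and Preliminaries}

\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $s_1(A)\ge s_2(A)\ge\cdots$ for the singular values. For $A\ne0$, let
\[
\stb(A):=\frac{\Fn A^2}{\|A\|^2},\qquad
\phi_k(A):=\frac{\big(s_1(A)\cdots s_k(A)\big)^{1/k}}{\Fn A}\in\big[0,k^{-1/2}\big].
\]
The first quantity is the stable rank. The second is positive exactly when $\rank A\ge k$. Both are scale invariant. Unless stated otherwise, $C$ denotes a large absolute constant that may change between occurrences.

\subsection{Networks with t-Product Layers}

We use the model of Ref.~\cite{Wang23}. Fix a number $\ch$ of channels and an orthogonal matrix $M\in\R^{\ch\times\ch}$. The transformed slices of a tensor $\tW\in\R^{d'\times d\times\ch}$ are the matrices $\sum_iM_{ji}\tW_{:,:,i}$, $j\le\ch$. The t-product $*_M$ multiplies corresponding transformed slices and then inverts the transform. The \emph{tubal rank} is the largest rank of a transformed slice.

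We regard an input of size $d_0\times1\times\ch$ as a vector. For $\tW^{(l)}\in\R^{d_l\times d_{l-1}\times\ch}$, let $A_l$ be the matrix of $x\mapsto\tW^{(l)}*_Mx$. Up to orthogonal changes of coordinates, $A_l$ is the block-diagonal matrix of the transformed slices. In particular, $\Fn{A_l}=\Fn{\tW^{(l)}}$. For $L\ge2$, the network is
\[
f(x;\theta)=w^\top\sigma\big(A_Lh(x)\big),\qquad
h(x)=\sigma_{L-1}\big(A_{L-1}\cdots\sigma_1(A_1x)\big).
\]
Here $\sigma$ is the ReLU and $\sigma_l(t)=\max\{t,\alpha_lt\}$ with slope $\alpha_l\in[0,1]$. We call $h$ the \emph{trunk} and denote its weights by $\vartheta$. The remaining weights form the \emph{head}, whose width is $n:=d_L$. The case $\ch=1$ is an ordinary fully connected network.

\begin{assumption}[Initialization of the head]\label{as:head}
The entries of $\tW^{(L)}$ and $w$ start as independent centered Gaussians with variances $2/d_{L-1}$ and $2/(\ch n)$, as in Ref.~\cite{He15}. The first column of $M$ has no zero entry.
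\end{assumption}

This assumption is in force throughout. The condition on $M$ holds for $\ch=1$ and for the discrete cosine and Hadamard transforms. It makes the $n$ rows of $A_L$ in the first output channel independent copies of a nondegenerate Gaussian vector $u$.

\subsection{Adversarial Training with Gradient Flow}

Consider a sample $S=\{(x_i,y_i)\}_{i=1}^N$ with $y_i=\pm1$, and an $\ell_p$ attack of radius $\xi\ge0$ with $p\in\{2,\infty\}$. Standard training is the case $\xi=0$. The perturbed sample and the robust margins are
\[
Z:=\{(x_i+\Delta,y_i): i\le N,\ \|\Delta\|_p\le\xi\},\qquad
q_i(\theta):=\min_{\|\Delta\|_p\le\xi}y_if(x_i+\Delta;\theta).
\]
Let $\ell$ be the exponential or the logistic loss, and let $\risk=N^{-1}\sum_i\ell(q_i)$. A \emph{trajectory} is a locally absolutely continuous solution of $\dot\theta\in-\partial^\circ\risk(\theta)$ on $[0,\infty)$, where $\partial^\circ$ is the Clarke subdifferential. All layers are trained. Our conclusions hold for every trajectory from the given initial point.

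The margin problem and the normalized margin are
\begin{equation}\label{eq:P}
\min_\theta\tfrac12|\theta|^2\ \ \text{s.t.}\ \ q_i(\theta)\ge1\ \ (i\le N);
\qquad
\Gamma(\theta):=\frac{\min_iq_i(\theta)}{\Pi(\theta)},\quad
\Pi(\theta):=|w|\prod_{l=1}^L\Fn{A_l}.
\end{equation}
Rescaling the layers shows that a global optimum has layers of equal norm and attains $\Gamma^*:=\max_\theta\Gamma(\theta)$.

\section{A Topological Conservation Law for t-NNs}\label{sec:law}

\subsection{Linked Representations Have High Rank}

Suppose that the representations of the positive examples surround the representation of a negative example. A network that moves continuously and keeps the classes apart cannot let the negative example out. The next definition expresses this for homogeneous networks.

\begin{definition}[Lock and linking number]\label{def:lock}
A \emph{$k$-lock of radius $\rho$} consists of a closed $k$-dimensional Euclidean disc $D$ of radius $\rho$ in the input space, with rim $\Sigma$, and two points $\xin,\xout$, called its \emph{pins}. A continuous map $g$ into $\R^{k+1}$ is \emph{admissible} if $g(\xin)$ and $g(\xout)$ are nonzero and $g(\Sigma)$ misses the two closed rays that they generate. Its \emph{linking number} $\lk(g)$ is the Brouwer degree at $0$ of
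\[
\Psi_g(x,\lambda):=g(x)-\sigma(\lambda)\,g(\xin)-\sigma(-\lambda)\,g(\xout)
\]
on $D\times[-T,T]$, for any sufficiently large $T$.
\end{definition}

\begin{theorem}[Linking forces high rank]\label{th:vol}
Let $\ch d_{L-1}=k+1$, and consider a $k$-lock of radius $\rho$. Suppose that $f>0$ on $\Sigma$, that $f<0$ at both pins, and that $\lk(h)\ne0$. Then
\[
\frac{\min_\Sigma f}{\Pi(\theta)}\le4\rho\prod_{l=1}^{L-1}\phi_k(A_l).
\]
\end{theorem}

\begin{remark}
Only the last layer of the trunk has to be narrow. It then controls all earlier layers, however wide they are.
\end{remark}

\subsection{Gradient Flow Conserves the Linking Number}

A wide head fits the data before the trunk has moved far. We quantify this with the random feature functions $F_\psi(z):=\E[\psi(u)\sigma(\ip uz)]$.

\begin{definition}[Separating trunk]
Let $\mu>0$ and $0<b\le1$. Trunk weights $\vartheta_0$ are \emph{$(\mu,b)$-separating} for a labeled set if there is a function $\psi$ with $\E\psi(u)^2\le1$ such that $yF_\psi(h(x;\vartheta))\ge\mu$ for all $(x,y)$ in the set and all $\vartheta$ with $|\vartheta-\vartheta_0|\le b$.
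\end{definition}

\begin{theorem}[Rank locking]\label{th:lock}
Consider a $k$-lock of radius $\rho$ whose pins are negative training examples. Let $g$ be either the trunk $h$ or the map $x\mapsto A_1x$, and assume that $g$ takes values in $\R^{k+1}$. Fix the initial trunk $\vartheta_0$ and suppose that:
\begin{itemize}[leftmargin=3.2em]
\item[\textbf{(C.1)}] $\vartheta_0$ is $(\mu,b)$-separating for $Z\cup(\Sigma\times\{+1\})$;
\item[\textbf{(C.2)}] $\lk(g)\ne0$ at $\vartheta_0$;
\item[\textbf{(C.3)}] every point of $\Sigma$ is within distance $\Gamma_0/2$ of a positive point of $Z$, where
\[
\Gamma_0:=\frac{\mu b}{16\sqrt\ch\,\prod_{l<L}(\Fn{A_l(0)}+b)}.
\]
\end{itemize}
Then, with probability tending to one as $n\to\infty$, every trajectory has a time $t_0$ with the following properties.\\
(I). We have $\lk(g)\ne0$ for all $t\ge0$, and $\Gamma(\theta(t))\ge\Gamma_0$ for all $t\ge t_0$.\\
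(II). If $g=h$, then for all $t\ge t_0$,
\begin{equation}\label{eq:lock}
\Gamma_0\le\Gamma(\theta(t))\le8\rho\prod_{l=1}^{L-1}\phi_k(A_l(t)).
\end{equation}
\end{theorem}

After time $t_0$, the lock is held closed by the monotonicity of the smoothed margin \cite{LL20}. Thus the mechanism that leads GF to a KKT point also keeps it away from the optimum.

\section{Failure of the Implicit Low-rank Bias}

\subsection{High Rank and Suboptimal Margin from Gaussian Initialization}\label{sec:gauss}

By \emph{Gaussian initialization} we mean that the entries of each $\tW^{(l)}$ are independent $\mathcal N(0,2/d_{l-1})$ variables.

\begin{theorem}[GF does not minimize rank]\label{th:gauss}
Let $\ch=1$, $k,L\ge3$, $\delta,\varepsilon\in(0,\frac12)$ and $m\ge C(k+\log(L/\delta))$. Let $d_0=k+2$. Let the trunk consist of $L-2$ ReLU layers of width $m$, followed by one layer of width $k+1$ and slope $\alpha\in[0,1]$. Put
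\[
(\zeta,P_\alpha):=\big(\alpha\delta2^{-L}/m,\ 1\big)\ \text{ if }\alpha>0,\qquad
(\zeta,P_\alpha):=\big(\delta2^{-L}/m,\ 2^{-k-1}\big)\ \text{ if }\alpha=0.
\]
There are a finite, linearly separable sample $S$ and $\xi_0>0$ such that the following holds for every $\xi\in[0,\xi_0]$ and all sufficiently large $n$.\\
(I). At every global optimum of Problem~\eqref{eq:P}, each $A_l$ is within Frobenius distance $\varepsilon\Fn{A_l}$ of a matrix of rank at most two. If $\xi=0$, then $\rank A_l\le2$.\\
(II). With probability at least $(1-\delta)P_\alpha$ over Gaussian initialization, every trajectory has a time $t_0$ such that, for all $t\ge t_0$,
\[
\prod_{l=1}^{L-1}\sqrt m\,\phi_k(A_l(t))\ge\zeta^C
\qquad\text{and}\qquad
0<\frac{\Gamma(\theta(t))}{\Gamma^*}\le\frac{C\sqrt k}{\delta}\Big(\frac2k\Big)^{(L-1)/2}.
\]
\end{theorem}

The sample is chosen before the weights are drawn. The bounds are uniform in time, so every trunk layer has rank at least $k$ both along the trajectory and in the limit direction. For deep networks these singular values are also large.

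\begin{corollary}[No approximate low-rankness]\label{co:tail}
In Theorem~\ref{th:gauss}(II), suppose also that $m\le C_1k$ and that $L$ is large enough for $\zeta\ge4^{-L}$. Then at each $t\ge t_0$, at least nine tenths of the trunk layers satisfy
\[
\min_{\rank B\le k/4}\Fn{A_l(t)-B}\ge c_1\Fn{A_l(t)},
\]
where $c_1>0$ depends only on $C_1$.
\end{corollary}

\begin{remark}
For $\alpha=1$, the model is a pure ReLU network whose last hidden weight matrix is trained in the factored form $A_LA_{L-1}$. For $\alpha=0$, it is a plain ReLU network, and our lower bound on the probability of failure depends on neither the depth nor the widths $m$ and $n$.
\end{remark}

\subsection{Nearly Full Stable Rank under Adversarial Training of t-NNs}\label{sec:id}

The sample in Theorem~\ref{th:gauss} is large, because it has to fill the rim of the lock. With an adversary, a few perturbation balls cover the rim exactly. We combine this observation with \emph{identity initialization}: every transformed slice of $\tW^{(1)}$ equals $[I\ \,0]$, and every transformed slice of $\tW^{(2)},\dots,\tW^{(L-1)}$ equals $I$.

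\begin{theorem}[Adversarial training can preserve the transformed rank]\label{th:id}
Let $\ch\ge1$, $m\ge3$, $\xi>0$ and $p\in\{2,\infty\}$. Consider ReLU t-NNs with $d_0=m+1$ and $d_1=\dots=d_{L-1}=m$. There are a robustly linearly separable sample of size $N=2\ch m+1$ and a number $L_0$ such that the following holds for every $L\ge L_0$.\\
(I). For all sufficiently large $n$, every global optimum of Problem~\eqref{eq:P} has tubal rank at most two in each layer. In particular, $\stb(A_l)\le2\ch$.\\
(II). From identity initialization, with probability tending to one as $n\to\infty$, every trajectory has a time $t_0$ such that, for all $t\ge t_0$, the network classifies $Z$ correctly and
\[
\min_{l<L}\rank A_l(t)\ge\ch m-1,\qquad
\frac{L}{\sum_{l=1}^L\stb(A_l(t))^{-1}}\ge\frac{\ch m}4.
\]
\end{theorem}

\begin{remark}
No layer of this architecture can have rank above $\ch m$. Theorem~10 of Ref.~\cite{Wang23} bounds the quantity $L/\sum_l\stb(A_l)^{-1/2}$ at the global optimum, independently of the widths. Along the flow, the Cauchy--Schwarz inequality shows that the same quantity stays at least $\sqrt{\ch m}/2$.
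\end{remark}

\subsection{Permanent Failure of Generalization}\label{sec:gen}

A network that first memorizes its sample can still generalize later, when the bias toward large margin takes over \cite{Lyu24}. A lock can prevent this from ever happening.

\begin{theorem}[GF does not learn a halfspace]\label{th:gen}
Let $\ch=1$, $k,L\ge2$, $d_0=k+2$ and $d_1=k+1$. Let all trunk layers have width at least $k+1$ and positive slope. For $\delta,\varepsilon\in(0,\frac12)$, there are $\gamma,\xi>0$ and $N_0$ with the following property. For every $N\ge N_0$ there is a distribution with $y\ip{e_*}x\ge\gamma|x|/2$ almost surely, for a fixed unit vector $e_*$, such that the following holds for all sufficiently large $n$, with probability at least $1-\delta$ over $N$ independent examples and Gaussian initialization.\\
(I). Every global optimum of Problem~\eqref{eq:P} has zero robust test error.\\
(II). Every trajectory has zero robust training error from some time on, but has clean test error at least $\frac12-\varepsilon$ at every $t\ge0$.
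\end{theorem}

The dimension, the angular margin and the attack radius do not depend on $N$. The distribution depends on $N$ only through the length of some of its inputs.

\section{Related Works}

\textbf{Implicit bias toward low rank and large margin.} In addition to the works cited above, Jacot \cite{Jacot23} studies the notion of rank that minimum-norm networks minimize at large depth. On linearly separable data, two-layer leaky ReLU networks with a fixed output layer provably generalize \cite{Brutzkus18}. Lyu et al.\ \cite{Lyu21} show that two-layer leaky ReLU networks reach the global maximum margin on symmetric separable data, and can reach a suboptimal linear classifier otherwise. Timor et al.\ \cite{Timor23} show that GF can miss a rank-one solution at depth two and width two under the square loss. They present large depth with classification losses as a regime in which rank is minimized. Our counterexamples lie in that regime.

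\textbf{Topological obstructions.} The closest idea that we know of is due to Esmaeili et al.\ \cite{Esmaeili23}. They observe that continuous training preserves the winding number of an encoder into a circle, assuming that the encoder avoids the origin. Ren and Lim \cite{RenLim26} use linking numbers to study what narrow networks can express, and leave optimization aside. Nurisso et al.\ \cite{Nurisso24} derive a different obstruction for shallow networks from the balancedness of each neuron.

Our results add the following to this literature.
\begin{itemize}[leftmargin=1.2em]
\item The deep counterexamples of Ref.~\cite{VSS22} start from specific weights. Theorem~\ref{th:gauss} holds for random weights at every depth, and its margin gap grows exponentially with the depth.
\item The avoidance condition that makes the invariant well defined is assumed in Ref.~\cite{Esmaeili23}. We derive it from the dynamics, on a finite sample and for all time.
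\item We convert the invariant into bounds on singular values, on the margin and on the test error.
\end{itemize}

\section{Concluding Remarks}\label{sec:end}

The low-rank structure of global margin maximizers does not transfer to gradient flow in general. We proved this for standard and adversarial training, on linearly separable data and from common initializations. A theorem that deduces low rank from training must therefore use more than large depth, a small teacher network and a successful fit.

\textbf{Limitations.} Our datasets are constructed. The networks need a layer narrower than the input and a sufficiently wide head, whose size we do not estimate. For plain ReLU networks with Gaussian weights, we obtain failure with probability about $2^{-k-1}$, not with probability near one. Under Gaussian initialization we control the rank and the Frobenius tail, whereas the stable rank bound uses identity initialization. All results concern continuous time, and a large discrete step could open a lock.

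\textbf{Discussions.} The obstruction disappears if every layer has room to move one class around the other. It remains open whether randomly initialized GF approaches low rank when all layers are much wider than the input. Our results also suggest some care with explicit low-rank factorization: in Theorem~\ref{th:gauss} with $\alpha=1$, capping the rank of one layer imposes a lower bound on the ranks of all layers before it.

\newpage
\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

Appendix~\ref{ap:law} proves the conservation law, and Appendix~\ref{ap:opt} describes the global optima. Appendices~\ref{ap:gauss}--\ref{ap:gen} construct the three examples. The standard tools that we use are collected in Appendix~\ref{ap:tools}.

\section{The Conservation Law}\label{ap:law}

We use two facts about Definition~\ref{def:lock} repeatedly.
\begin{itemize}[leftmargin=3em]
\item[(L.1)] Suppose that $F$ is continuous and positively homogeneous of degree one, and that $F\circ g$ is positive on $\Sigma$ and negative at the pins. Then $g$ is admissible, because $F(0)=0$ and $F\le0$ on both rays.
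\item[(L.2)] The linking number is constant along a continuous path of admissible maps. Indeed, on a compact time interval one value of $T$ keeps $\Psi_g$ nonzero on the boundary of $D\times[-T,T]$, and the degree is homotopy invariant.
\end{itemize}

\subsection{Proof of Theorem~\ref{th:vol}}

The argument is a volume estimate in the spirit of the Gehring link problem \cite{BS83}. The head $F(z)=w^\top\sigma(A_Lz)$ has Lipschitz constant at most $|w|\Fn{A_L}$, and it is nonpositive on both rays. Hence
\[
|\Psi_h|\ge r:=\frac{\min_\Sigma f}{|w|\Fn{A_L}}\qquad\text{on }\Sigma\times\R.
\]
For large $T$ the same bound holds on $D\times\{\pm T\}$. The degree of $\Psi_h$ is therefore nonzero at every point of the open ball $B_r\subset\R^{k+1}$, so $B_r$ lies in the image of $\Psi_h$. It follows that
\[
B_r\subset\big(h(D)+\R h(\xin)\big)\cup\big(h(D)+\R h(\xout)\big).
\]
Each of these two cylinders meets $B_r$ in a set of volume at most $2r$ times the $k$-volume of its cross-section. The cross-section is an orthogonal projection of $h(D)$.

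The disc splits into finitely many pieces, on each of which $h$ is a product of the matrices $A_l$ and diagonal contractions. A matrix expands $k$-volume by at most the product of its top $k$ singular values. Writing $\omega_k$ for the volume of the unit $k$-ball, we obtain
\[
\omega_{k+1}r^{k+1}\le4r\,\omega_k\rho^k\prod_{l<L}\prod_{j\le k}s_j(A_l).
\]
Finally, $\omega_{k+1}/\omega_k=\int_{-1}^1(1-t^2)^{k/2}dt\ge\int_{-1}^1(1-|t|)^kdt=2/(k+1)$, and $2(k+1)\le4^k$. Taking $k$-th roots and dividing by $\prod_{l<L}\Fn{A_l}$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{th:lock}}

Define the smoothed margin $Q:=\ell^{-1}(N\risk)$, which satisfies $Q\le\min_iq_i$. Put $\beta_i:=|\ell'(q_i)|/N$ and $\beta:=\sum_i\beta_i$. For almost every $t$, Clarke's calculus and (T.2) give
\[
\dot\theta=\sum_i\beta_ig_i\ \text{ with }g_i\in\partial^\circ q_i(\theta),\qquad
\frac{d}{dt}\risk=-|\dot\theta|^2.
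\]
For our two losses, $|\ell'|$ equals $\ell$ or $1-e^{-\ell}$. Both are subadditive functions of $\ell$, so $N\beta\ge|\ell'(Q)|$. Hence
\begin{equation}\label{eq:Q}
\dot Q=\frac{N|\dot\theta|^2}{|\ell'(Q)|}\ge\frac{|\dot\theta|^2}\beta.
\end{equation}

The next lemma is the layerwise margin monotonicity of Lyu and Li \cite{LL20}. We include the proof for the robust loss.

\begin{lemma}\label{le:mono}
If $Q(t_0)>0$, then $Q/\Pi$ is nondecreasing on $[t_0,\infty)$.
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:Q}, $Q$ stays positive, so $\nu:=\sum_i\beta_iq_i\ge\beta Q>0$. Let $\theta_1,\dots,\theta_{L+1}$ be the layers, including $w$. Each $q_i$ is positively homogeneous of degree one in each layer. Euler's identity holds at points of differentiability and passes to Clarke subgradients, so $\ip{\dot\theta_l}{\theta_l}=\nu$. Thus
\[
\frac{\dot Q}Q\ge\frac{|\dot\theta|^2}\nu\ge\sum_l\frac\nu{|\theta_l|^2}=\frac d{dt}\log\Pi.\qedhere
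\]
\end{proof}

The following lemma is a lazy training argument \cite{COB19}. We run it until the margin has order $\sqrt n$, so that the resulting bound is independent of both $n$ and $N$.

\begin{lemma}\label{le:fit}
Under (C.1), with probability tending to one as $n\to\infty$, every trajectory has a time $t_0$ such that $|\theta(t)-\theta(0)|<b$ on $[0,t_0]$ and $Q(t_0)/\Pi(t_0)\ge\Gamma_0$.
\end{lemma}
\begin{proof}
All $o(\cdot)$ terms are in probability as $n\to\infty$. Let $u_1,\dots,u_n$ be the initial rows of $A_L$ in the first channel. The averages $n^{-1}\sum_j\psi(u_j)\sigma(\ip{u_j}z)$ converge to $F_\psi(z)$ by the law of large numbers. Their Lipschitz constants are at most $n^{-1}\sum_j|\psi(u_j)||u_j|$, which also converges. So the convergence is uniform on bounded sets. The same argument, applied in each channel to the centered coefficients $\sqrt n\,w_j$, gives $\sup_Z|f(\cdot\,;\theta(0))|=o(\sqrt n)$. Since $N$ is fixed, $|Q(0)|=o(\sqrt n)$. Also $|w(0)|^2=2+o(1)$ and $\Fn{A_L(0)}^2=(2+o(1))\ch n$.

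Let $\bar w$ have entries $\psi(u_j)/\sqrt n$ in the first channel and zero elsewhere. Then $|\bar w|\le1+o(1)$. If $|\theta-\theta(0)|<b$ and $(x,y)\in Z$, then
\[
y\,\bar w^\top\sigma(A_Lh(x))\ge\mu\sqrt n-o(\sqrt n),
\]
because replacing $A_L$ by $A_L(0)$ changes the left side by $O(1)$. So moving $w$ in the unit direction $\bar w/|\bar w|$ increases every $q_i$ at rate at least $G:=\mu\sqrt n/2$. Every $g_i$ therefore has component at least $G$ in this direction, and $|\dot\theta|\ge\beta G$. While the trajectory stays in the ball, Eq.~\eqref{eq:Q} gives
\[
\dot Q\ge G|\dot\theta|\ge G^2|\ell'(Q)|/N.
\]
Put $Q_1:=\mu b\sqrt n/4$. By the first inequality, the path has length at most $(Q_1-Q(0))/G=b/2+o(1)$ as long as $Q\le Q_1$, so it cannot leave the ball. By the second, $Q$ reaches $Q_1$ at a finite time $t_0$. At that time
\[
|w|\Fn{A_L}\le(\sqrt2+1+o(1))\sqrt{2\ch n}\le4\sqrt{\ch n},
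\]
and $\Fn{A_l}\le\Fn{A_l(0)}+b$ for $l<L$. Hence $Q_1/\Pi(t_0)\ge\Gamma_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lock}]
We work on the event of Lemma~\ref{le:fit}. For either choice of $g$, the trunk is a positively homogeneous function of $g$. On $[0,t_0]$, condition (C.1) and fact (L.1), applied to $F_\psi\circ h$, show that $g$ is admissible.

For $t\ge t_0$, Lemma~\ref{le:mono} gives $\Gamma\ge Q/\Pi\ge\Gamma_0$. In particular, $f<0$ at the pins. The function $f/\Pi$ is $1$-Lipschitz in $x$, so (C.3) yields
\[
f/\Pi\ge\Gamma-\Gamma_0/2\ge\Gamma/2\qquad\text{on }\Sigma.
\]
Thus $g$ is admissible at all times. Part (I) follows from (L.2) and (C.2), and part (II) follows from Theorem~\ref{th:vol}.
\end{proof}

\section{Low Rank of the Global Optima}\label{ap:opt}

Suppose that $Z$ contains two \emph{anchors} $(a_+,+1)$ and $(a_-,-1)$. Given $\theta$, define $\theta^\flat$ as follows. In every transformed slice of every layer, project the rows onto the span of the two vectors that the slice receives from the inputs $a_\pm$. Project $w$ in the same way. Then $\theta^\flat$ has the same features and outputs as $\theta$ at the anchors, all of its tubal ranks are at most two, and
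\[
|\theta|^2=|\theta^\flat|^2+|\theta-\theta^\flat|^2.
\]
Let $\theta^\circ$ have minimum norm subject only to $\pm f(a_\pm)\ge1$. Then $\theta^\circ=(\theta^\circ)^\flat$.

\begin{lemma}\label{le:anchor}
If $\min_iq_i(\theta^\circ)\ge q$ for some $q\in(0,1]$, then every global optimum $\theta$ of Problem~\eqref{eq:P} satisfies $|\theta-\theta^\flat|^2\le(1-q)|\theta|^2$.
\end{lemma}
\begin{proof}
The point $q^{-1/(L+1)}\theta^\circ$ is feasible, so $|\theta^\circ|^2\ge q^{2/(L+1)}|\theta|^2\ge q|\theta|^2$. Since $\theta^\flat$ satisfies both anchor constraints, $|\theta^\flat|\ge|\theta^\circ|$.
\end{proof}

For $\ch=1$ and $d_0=k+2$, denote the coordinate vectors by $e_0,e_1,\dots,e_k,e_*$. Put $E:=\operatorname{span}(e_1,\dots,e_k)$ and $V:=\R e_0+E$. For $0<\gamma\le1$, let
\[
x(y,v):=e_0+y\gamma e_*+v,\qquad y=\pm1,\quad v\in E,\quad|v|\le1.
\]

\begin{lemma}\label{le:planar}
Let all widths be at least two. Suppose that every example has the form $(Rx(y,v),y)$ with $R\ge1$, and that $S$ contains the anchors $a_\pm=x(\pm1,0)$. For $\varepsilon>0$ there is $\xi_0=\xi_0(\varepsilon,\gamma,k,L)>0$ such that the following holds for $\xi\le\xi_0$. We have $\Gamma^*\ge\gamma2^{-(L+3)/2}$. Moreover, every global optimum satisfies the conclusion of Theorem~\ref{th:gauss}(I) and robustly classifies all labeled points of the above form.
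\end{lemma}
\begin{proof}
Use two neurons per layer, with rows $\pm e_*$ in the first layer, identity matrices afterwards, and $w=(1,-1)$. This network computes $\ip{e_*}x$ and has $\Pi=2^{(L+1)/2}$. For $\xi\le\gamma/2$ its robust margin is at least $\gamma/2$, which gives the bound on $\Gamma^*$.

It follows that $\theta^\circ$ and every global optimum $\theta$ have norm at most $C'$. Here $C'$ denotes constants that depend only on $\gamma,k,L$. For bounded weights and inputs, $f$ is Lipschitz in both arguments, with constants independent of the widths.

The first layers of $\theta^\circ$ and $\theta^\flat$ vanish on $E$. So both networks have margin at least one at every $x(y,v)$, and $q_i(\theta^\circ)\ge1-C'\xi$. By Lemma~\ref{le:anchor}, $|\theta-\theta^\flat|\le C'\sqrt\xi\,|\theta|$. The layers of $\theta$ have equal norms, so the rank statement follows. Finally, for $\|\Delta\|_p\le\xi$,
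\[
yf(Rx(y,v)+\Delta;\theta)=R\,yf(x(y,v)+\Delta/R;\theta)\ge R(1-C'\sqrt\xi),
\]
which is positive for small $\xi$.
\end{proof}

\section{High Rank from Gaussian Initialization}\label{ap:gauss}

\subsection{Small Locks Are Linked at Initialization}

Let $\eta\le1\le K$. Call a trunk \emph{$(\eta,K)$-regular} if there is a matrix $J$ such that
\[
h(x)=Jx\ \text{ for }|x-e_0|\le\eta,\qquad
\ker J=\R(e_*-\kappa),\quad\kappa\in V,\quad|\kappa|\le K,\quad|\kappa_E|\ge1/K.
\]
Here $\kappa=\kappa_0e_0+\kappa_E$ with $\kappa_E\in E$. Let $P$ be the projection onto $V$ along $\ker J$. Then $Pe_*=\kappa$ and $J=JP$, and $J$ is injective on $V$.

Take $\rho\le\eta/100$ and $\gamma:=\rho/(100K)$. For $o\in E$ with $|o|\le\eta/2$, the \emph{lock at $o$} is
\[
D=\{x(+1,v):|v-o|\le\rho\},\qquad\xin=x(-1,o),\qquad\xout=x(-1,o+2\rho e_1).
\]

\begin{lemma}\label{le:geom}
For a regular trunk, there is an affine map $\pi:E\to E$ such that, for $|v|,|v'|\le1$,
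\[
|\pi(v')-v'|\le\frac\rho{10},\qquad|\pi(0)|\ge\frac\gamma K,\qquad
\dist\big(Px(+1,v),\,\R Px(-1,v')\big)\ge\frac{|v-\pi(v')|}2.
\]
Every linear map into $\R^{k+1}$ with kernel $\ker J$ has linking number $\pm1$ for the lock at $o$.
\end{lemma}
\begin{proof}
We have $Px(y,v)=e_0+v+y\gamma\kappa$. Put
\[
\lambda_*:=\frac{1+\gamma\kappa_0}{1-\gamma\kappa_0},\qquad
\pi(v'):=\lambda_*v'-(1+\lambda_*)\gamma\kappa_E.
\]
The first two bounds follow from $\gamma|\kappa|\le\rho/100$ and $|\kappa_E|\ge1/K$. A direct computation gives
\[
Px(+1,v)-\lambda_*Px(-1,v')=v-\pi(v')\in E.
\]
The vector $Px(-1,v')$ makes an angle of at most $60^\circ$ with $e_0$, which is orthogonal to $E$. This gives the third bound.

The equation $Px(+1,v)=\lambda Px(-1,v')$ holds exactly when $\lambda=\lambda_*$ and $v=\pi(v')$. This solution lies in the interior of $D$ for the pin $\xin$, and outside $D$ for the pin $\xout$. So a linear map $g$ with kernel $\ker J$ is admissible, and $\Psi_g$ has exactly one zero. Near that zero $\Psi_g$ is affine. It is invertible there because $g$ is injective on $V$ and $P\xin\notin E$. Hence the degree is $\pm1$.
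\end{proof}

\begin{lemma}\label{le:random}
In the setting of Theorem~\ref{th:gauss}, put $d=k+2$, $\eta=\delta/(10Lm\sqrt d)$ and $K=20\sqrt d/\delta$. With probability at least $(1-\delta/2)P_\alpha$, the initial trunk is $(\eta,K)$-regular and
\[
|Jx|\ge\zeta^C|x|\ \ (x\in V),\qquad\|A_1\|\le3\sqrt m,\qquad\|A_l\|\le5\ \ (2\le l<L).
\]
\end{lemma}
\begin{proof}
By (T.3) and the lower bound on $m$, the norm bounds fail with probability at most $2^{-k-1}\delta/10$.

\textbf{Step 1: Decouple the activations.} We use the sign symmetry exploited in Ref.~\cite{HN20}. Put $J_0=I$ and $J_l=D_lA_lJ_{l-1}$, where $D_l$ is the diagonal matrix of activation slopes at the input $e_0$, with $\sigma'(0)=0$. Let $J=J_{L-1}$. Given the earlier layers, the rows $z$ of $A_lJ_{l-1}$ are independent centered Gaussians with covariance $(2/d_{l-1})J_{l-1}^\top J_{l-1}$.

If $J_{l-1}\ne0$, then $J_{l-1}e_0\ne0$, and the sign of $\ip z{e_0}$ is a fair coin independent of $zz^\top$. If $J_{l-1}=0$, we assign auxiliary coins. The matrix $J_l^\top J_l$ is determined by these coins and the matrices $zz^\top$. By induction, their joint law over all neurons is unchanged if the $D_l$ are generated by fair coins independent of the weights. The events below depend only on these objects, so we work in this decoupled model.

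If $\alpha=0$, we condition on all $k+1$ coins of the last trunk layer being positive. This event has probability $P_\alpha$. Given all the coins, the law of $(A_lJ_{l-1})_l$ is invariant under rotations of the input space.

\textbf{Step 2: Local linearity.} Every nonzero row $z$ has a uniform direction. By (T.4) and a union bound, all nonzero rows satisfy $|\ip z{e_0}|>\eta|z|$, except with probability $\delta/10$. In the original network, this event implies by induction over the layers that no pre-activation changes sign on $|x-e_0|\le\eta$. So $h(x)=Jx$ there.

\textbf{Step 3: Singular values.} Each layer of width $m$ has at least $m/4$ positive coins, except with probability $e^{-m/8}$. Its active rows have the law of $\sqrt{2/d_{l-1}}\,X(J_{l-1}^\top J_{l-1})^{1/2}$, where $X$ is standard Gaussian with $d$ columns. Since $d\le m/64$, fact (T.3) gives $s_d(X)\ge\sqrt m/4$, except with probability $e^{-m/128}$. Then $s_d(J_l)\ge s_d(J_{l-1})/3$. Altogether $s_d(J_{L-2})\ge3^{-L}$, except with probability $\delta/10$.

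In the last trunk layer, $X$ has size $(k+1)\times d$. The value $s_{k+1}(X)$ is at least $(k+1)^{-1/2}$ times the smallest distance from a row to the span of the other rows. Each such distance is at most $r$ with probability at most $r$. So $s_{k+1}(X)\ge\delta/(10d^{3/2})$, except with probability $\delta/10$. The slopes in this layer are at least $\alpha$, and they equal one under our conditioning if $\alpha=0$. Hence $s_{k+1}(J)\ge\zeta^C$.

\textbf{Step 4: The kernel.} When $J$ has rank $k+1$, its kernel is a uniform random line. Let $z$ be a unit vector on it. By (T.4), the coordinates $z_*$ and $z_1$ both have magnitude at least $1/K$, except with probability $\delta/10$. Then $\kappa=e_*-z/z_*$ satisfies the required bounds. For $x\in V$ we have $\dist(x,\R z)\ge|z_*||x|$, so $|Jx|\ge s_{k+1}(J)|x|/K$. Adding the five failure probabilities completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:gauss} and Corollary~\ref{co:tail}}

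\begin{proof}[Proof of Theorem~\ref{th:gauss}]
Take $\eta$ and $K$ from Lemma~\ref{le:random}, let $\rho=\eta/100$, and use the lock at $o=0$. The negative examples are its two pins. The positive examples are $a_+=x(+1,0)$ and a finite net of the rim, whose mesh is fixed below. This sample is separated by $e_*$, and $a_-=\xin$. So Lemma~\ref{le:planar} proves part (I).

Fix a trunk in the event of Lemma~\ref{le:random}. Condition (C.2) holds for $g=h$ by Lemma~\ref{le:geom}.

We next check (C.1). For $|v|\in\{0,\rho\}$ and $v'\in\{0,2\rho e_1\}$, Lemma~\ref{le:geom} gives $|v-\pi(v')|\ge\gamma/K\ge\zeta^C$. Also $\zeta^C|x|\le|Jx|\le\zeta^{-C}|x|$ on $V$. Hence the features of $\Sigma$, of $a_+$ and of the pins have length at least $\zeta^C$. Moreover, the angle between a positive feature and the feature of either pin has sine at least $\tau:=\zeta^C$.

Apply Lemma~\ref{le:quartic} to the directions of $h(\xin)$ and $h(\xout)$. The vector $u$ is $\sqrt{2/(k+1)}$ times a standard Gaussian. After normalization we obtain $\psi$ with $\E\psi^2\le1$ and $yF_\psi(h(x))\ge2\mu$ at all these points, where $\mu=\zeta^C$. By the Cauchy--Schwarz inequality, $F_\psi$ is $1$-Lipschitz. By the bounds on $\|A_l\|$, moving the trunk by $b\le1$ and attacking the input with radius $\xi\le1$ changes $h(x)$ by at most $\zeta^{-C}(b+\xi)$. So (C.1) holds with $b=\zeta^C$ for all $\xi\le b$.

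The same norm bounds give $\prod_{l<L}(\Fn{A_l(0)}+b)\le\sqrt d\,(6\sqrt m)^{L-1}$. Therefore
\[
\Gamma_0\ge\zeta^Cm^{-(L-1)/2}.
\]
The right side is deterministic and does not depend on the net. We choose the mesh of the net to be half of it, which gives (C.3).

Theorem~\ref{th:lock} now applies to every such trunk. By dominated convergence, Eq.~\eqref{eq:lock} holds with total probability at least $(1-\delta)P_\alpha$ when $n$ is large. Since $8\rho\le1$, it gives the first inequality in (II). Since $\phi_k\le k^{-1/2}$, it also gives
\[
\frac{\Gamma(\theta(t))}{\Gamma^*}\le\frac{8\rho\,k^{-(L-1)/2}}{\gamma\,2^{-(L+3)/2}}=3200K\Big(\frac2k\Big)^{(L-1)/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:tail}]
The numbers $-\log(\sqrt k\,\phi_k(A_l))$, $l<L$, are nonnegative, and their average is bounded in terms of $C_1$. By Markov's inequality, nine tenths of the layers have $\sqrt k\,\phi_k(A_l)\ge c_2$ for some $c_2=c_2(C_1)\in(0,1)$.

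For such a layer, put $r_j=ks_j(A_l)^2/\Fn{A_l}^2$ and $j_0=\lceil k/2\rceil$. Then $\prod_{j\le k}r_j\ge c_2^{2k}$, while $\prod_{j<j_0}r_j\le\exp(\sum_jr_j)=e^k$. So $r_{j_0}^{\,k-j_0+1}\ge(c_2^2/e)^k$, and hence $r_{j_0}\ge(c_2^2/e)^2$. At least $k/4$ indices lie in $(k/4,j_0]$. The Eckart--Young theorem gives the claim with $c_1=c_2^2/(2e)$.
\end{proof}

\section{Stable Rank under Adversarial Training}\label{ap:id}

\begin{proof}[Proof of Theorem~\ref{th:id}]
Put $k=\ch m-1$. Split the input space as $V\oplus U$, where $V\cong\R^{k+1}$ holds the first $m$ features of all channels and $U$ holds the last feature. At every depth, the initial trunk is $h_0(x)=\sigma(x_V)$. In this proof, $e_0$ is the normalized all-ones vector of $V$, and $E$ is its orthogonal complement in $V$.

\textbf{Step 1: Cover a sphere by $2k$ balls.} We find $\rho>0$ and $o_1,\dots,o_{2k}\in V$ whose $\ell_p$ balls of radius $\xi$ cover $\{v\in E:|v|=\rho\}$ and miss the line $\R e_0$.

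For $p=2$, let $r=\xi/\sqrt{1-1/k}$ and $\rho=r/\sqrt k$. Take as centers $\pm r$ times an orthonormal basis of $E$. The balls miss the line because $r>\xi$. Some coordinate of $v$ in this basis has magnitude at least $\rho/\sqrt k$. So the squared distance from $v$ to the nearest center is at most $r^2-2r\rho/\sqrt k+\rho^2=\xi^2$.

For $p=\infty$, let $\rho=\xi$ and $r=\xi/(2k+2)$. With $b_1,\dots,b_{k+1}$ the coordinate vectors of $V$, take the centers $\pm((\xi+r)b_j-\xi b_1)$ for $j\ge2$. On each cube, coordinates $j$ and $1$ differ by at least $r$, so the cube misses the line. The entries of $v$ sum to zero and $\|v\|_1\ge\xi$, so one entry is at least $r$ and another is at most $-r$. If $v_1\le0$, then $v$ lies in the cube with sign $+$ indexed by its largest entry. The case $v_1\ge0$ is symmetric.

\textbf{Step 2: Construct the sample.} Let $a$ be the unit input whose first transformed slice is $(1,-1,0,\dots,0,1)^\top/\sqrt3$ and whose other transformed slices vanish. Then $a_U\ne0$, and $a_V$ has positive, negative and zero entries. Put $a^\sharp=a$ if $p=2$, and $a^\sharp=\operatorname{sign}(a)$ if $p=\infty$, with $\operatorname{sign}(0)=0$. The sample is
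\begin{align*}
\text{positive:}&\quad Re_0+o_j+R''a_U\ \ (j\le2k),\qquad R'a+\xi a^\sharp;\\
\text{negative:}&\quad\xin=R'e_0-R''a_U,\qquad\xout=-R'a-\xi a^\sharp.
\end{align*}
It has $2k+3=2\ch m+1$ points. We choose the three constants in order.

First take $R$ so large that the $V$-parts of the first $2k$ balls lie in the open positive orthant. The directions of their features form a compact subset of that open orthant, and this subset avoids $e_0$.

As $R'\to\infty$, the feature directions of the other three balls converge uniformly to those of $\sigma(a_V)$, $e_0$ and $\sigma(-a_V)$. These are distinct, and the first and last lie on the boundary of the orthant. So for large $R'$, all features of $Z$ are nonzero, and no ray contains features of both classes.

Finally take $R''$ so large that $y\ip ax\ge R'$ on all of $Z$. This already holds on the two balls around $\pm(R'a+\xi a^\sharp)$, and $R''$ does not affect $h_0$. In particular, the sample is robustly linearly separable. None of these choices depends on $L$.

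\textbf{Step 3: Apply Theorem~\ref{th:lock}.} Let $D=Re_0+R''a_U+\{v\in E:|v|\le\rho\}$. By Step~1, its rim lies in the positive part of $Z$, so (C.3) holds. By convexity, the $V$-part of $D$ lies in the open orthant, and there $h_0$ equals $Re_0+v$. This image meets the ray through $e_0$ once, transversally and in its interior. It misses the ray through $h_0(\xout)$, which has a zero coordinate. So $\lk(h_0)=\pm1$, which is (C.2).

By Lemma~\ref{le:univ}, there are $\psi$ and $\mu>0$, independent of $L$, with $\E\psi^2\le1$ and $yF_\psi(h_0(x))\ge2\mu$ on $Z$. If the trunk moves by at most $b$, induction over the layers gives
\[
|h(x)-h_0(x)|\le\big((1+b)^{L-1}-1\big)|x|.
\]
Hence (C.1) holds with $b=b_0/L$, for a small $b_0$ independent of $L$. Since $\Fn{A_l(0)}=\sqrt{k+1}$, Eq.~\eqref{eq:lock} yields
\begin{equation}\label{eq:flat}
\prod_{l<L}\sqrt{k+1}\,\phi_k(A_l(t))\ge\frac{c_3}L\qquad(t\ge t_0),
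\end{equation}
where $c_3>0$ is independent of $L$. In particular, $\rank A_l(t)\ge k$ for $l<L$.

\textbf{Step 4: Bound the stable ranks.} For a trunk layer, put $r_j=(k+1)s_j(A_l)^2/\Fn{A_l}^2$ and $X_l=r_1=(k+1)/\stb(A_l)$. Using $\log r_j\le r_j-1$ for $2\le j\le k$, together with $\sum_jr_j=k+1$, we get
\[
2k\log\big(\sqrt{k+1}\,\phi_k(A_l)\big)=\sum_{j\le k}\log r_j\le\log X_l+2-X_l.
\]
Let $\bar X$ be the mean of $X_1,\dots,X_{L-1}$. By concavity and Eq.~\eqref{eq:flat},
\[
\log\bar X+2-\bar X\ge\frac{2k\log(c_3/L)}{L-1}.
\]
The left side is below $-0.2$ whenever $\bar X\ge3.5$. So $\bar X\le3.5$ for $L\ge L_0$. Taking also $L_0\ge2(k+1)$, we conclude that
\[
\sum_{l=1}^L\frac1{\stb(A_l)}\le\frac{3.5L}{k+1}+1\le\frac{4L}{k+1}.
\]
This proves (II). It also shows that Problem~\eqref{eq:P} is feasible for large $n$.

\textbf{Step 5: The global optimum.} The points $a_\pm=\pm R'a$ belong to $Z$ with labels $\pm1$, and we use them as anchors. They have only one nonzero transformed slice, so the first layer of $\theta^\circ$ depends on $x$ only through $\ip ax$. By homogeneity, $yf(x;\theta^\circ)\ge y\ip ax/R'\ge1$ on $Z$. Lemma~\ref{le:anchor} with $q=1$ proves (I).
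\end{proof}

\section{Failure of Generalization}\label{ap:gen}

\begin{proof}[Proof of Theorem~\ref{th:gen}]
We use the notation of Appendix~\ref{ap:gauss}.

\textbf{Step 1: Construct the distribution.} Almost surely, $A_1$ has rank $k+1$ and a uniform random kernel, and no pre-activation vanishes at $e_0$. Each later trunk matrix is almost surely injective on the $(k+1)$-dimensional range of the preceding Jacobian, and all slopes are positive. So $h$ is linear near $e_0$, with the same kernel as $A_1$. We can therefore fix $\eta$ and $K$ such that the trunk is $(\eta,K)$-regular with probability at least $1-\delta/4$.

Let $\rho\le\eta/100$ be small, as specified in Step~4. Use the two locks at $o_1=0$ and $o_2=\eta e_2/2$. Let $B\subset E$ be the ball with center $-\eta e_2/2$ and radius $\eta/4$. Let $S_0$ consist of the four pins, labeled $-1$, together with the following points, labeled $+1$: the anchor $a_+$, and finitely many rim points whose $\xi$-balls cover both rims.

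With probability $\varepsilon$, the distribution draws a uniform element of $S_0$. Otherwise it draws a \emph{bulk} example $(Rx(y,v),y)$, where $y=\pm1$ and $v\in B$ are independent and uniform. The angular margin condition holds because $|x(y,v)|\le2$.

\textbf{Step 2: The initial trunk is separating.} Consider two oppositely labeled points of the rims, of $S_0$ or of the bulk, not both in the bulk. Their parameters satisfy $|v-\pi(v')|\ge\gamma/K$ by Lemma~\ref{le:geom}. We also have $\|P\|\le1+K$. So there is $\xi>0$, independent of $N$, of $R\ge1$ and of the regular trunk, such that all attacked points stay in the cone where $h=J$, and the features of any such pair stay on different rays. Decrease $\xi$ so that Lemma~\ref{le:planar} applies.

Now $S_0$ is fixed. For $N\ge N_0$, the sample contains all of $S_0$ with probability at least $1-\delta/4$. On this event, Lemma~\ref{le:planar} proves part (I).

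Two oppositely labeled bulk examples satisfy $v\ne\pi(v')$ almost surely, and the angular radius of their perturbation balls tends to zero as $R\to\infty$. Choose $R=R(N)$ so that, with probability at least $1-\delta/4$, no two such balls have features on a common ray. All features lie in an open halfspace, because $J$ is injective on $V$ and $\ip{e_0}{Px}>0$. By Lemma~\ref{le:univ} and continuity, (C.1) holds for some $\mu,b>0$.

Condition (C.3) holds because $Z$ contains both rims. Condition (C.2) holds for $g(x)=A_1x$ by Lemma~\ref{le:geom}. By dominated convergence, Theorem~\ref{th:lock}(I) holds for both locks with total probability at least $1-\delta$ when $n$ is large. In particular, the robust training error vanishes for $t\ge t_0$.

\textbf{Step 3: The kernel of the first layer stays near $e_*$.} Fix any $t\ge0$. Since the degree is nonzero, the image of $\Psi_g$ contains a neighborhood of $0$. So $A_1(t)$ is onto, and its kernel is a line. For lock $j$, a zero of $\Psi_g$ gives a kernel vector $x(+1,v)-\lambda x(-1,v')$ with $\lambda\ge0$ and $|v-o_j|,|v'-o_j|\le2\rho$. After division by $1+\lambda$, this vector has the form
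\[
\gamma e_*+\tau_j(e_0+o_j)+v_j,\qquad\tau_j\in\R,\quad v_j\in E,\quad|v_j|\le2\rho.
\]
The two vectors lie on one line and have the same $e_*$-coordinate, so they are equal. Hence $\tau_1=\tau_2=:\tau$ and $\tau o_2=v_1-v_2$. We conclude that
\[
z:=\gamma e_*+\tau e_0+v_1\in\ker A_1(t),\qquad|\tau|\le8\rho/\eta,\quad|v_1|\le2\rho.
\]

\textbf{Step 4: The two classes overlap after the first layer.} We have $x(y,v)-yz=(1-y\tau)e_0+v-yv_1$. By homogeneity, the sign of $f(Rx(y,v);\theta(t))$ is therefore a function of
\[
\tilde v:=\frac{v-yv_1}{1-y\tau}
\]
alone. Given either label, $\tilde v$ is uniform on a ball whose center and radius are within $C\rho$ of those of $B$. If $\rho/\eta$ is small enough in terms of $k$ and $\varepsilon$, the two conditional laws are within $\varepsilon$ in total variation. Any classifier based on $\tilde v$ then errs on the bulk with probability at least $(1-\varepsilon)/2$. So the test error is at least $(1-\varepsilon)^2/2\ge\frac12-\varepsilon$.
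\end{proof}

\section{Useful Notions and Lemmas}\label{ap:tools}

\subsection{Standard Tools}

\begin{itemize}[leftmargin=3em]
\item[(T.1)] \emph{Brouwer degree} \cite[Ch.~1]{Deimling}. Let $\Omega\subset\R^j$ be bounded and open, and let $\Psi:\overline\Omega\to\R^j$ be continuous. The degree at $z\notin\Psi(\partial\Omega)$ is constant on connected components of $\R^j\setminus\Psi(\partial\Omega)$. It is invariant under homotopies that avoid $z$ on $\partial\Omega$, and under removal of closed sets that contain no preimage of $z$. If it is nonzero, then $z\in\Psi(\Omega)$. It equals $\pm1$ if $z$ has exactly one preimage and $\Psi$ is affine and invertible near that point.
\item[(T.2)] \emph{Energy identity} \cite[Sec.~5]{Davis20}. If a locally Lipschitz function $\mathcal L$ is definable in an o-minimal structure, then every solution of $\dot\theta\in-\partial^\circ\mathcal L(\theta)$ satisfies $\frac d{dt}\mathcal L=-|\dot\theta|^2$ almost everywhere. This applies to $\risk$: the $q_i$ are locally Lipschitz and semialgebraic, and $\ell$ is definable in the real exponential field. The identity also rules out blow-up in finite time.
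\item[(T.3)] \emph{Gaussian matrices} \cite[Thm.~II.13]{DS01}. Let $X$ be a standard Gaussian $i\times j$ matrix with $i\ge j$. Each of the events $s_1(X)>\sqrt i+\sqrt j+r$ and $s_j(X)<\sqrt i-\sqrt j-r$ has probability at most $e^{-r^2/2}$.
\item[(T.4)] A coordinate of a uniform unit vector in $\R^d$, $d\ge3$, has density at most $\sqrt{d/(2\pi)}$. So its magnitude is at most $r$ with probability at most $r\sqrt d$.
\end{itemize}

\subsection{Separation by Random ReLU Features}

\begin{lemma}\label{le:univ}
Let $Z_+$ and $Z_-$ be compact subsets of an open halfspace $\{z:\ip vz>0\}$, and suppose that no ray from the origin meets both. If $u$ is a nondegenerate Gaussian vector, then there is $\psi$ with $\E\psi(u)^2\le1$ and $\pm F_\psi>0$ on $Z_\pm$.
\end{lemma}
\begin{proof}
By homogeneity, we may rescale both sets into the hyperplane $\ip vz=1$, where they are compact and disjoint. On that hyperplane, the functions $\sigma(\ip{u'}z)$, $u'$ arbitrary, are exactly the ReLU units with biases. Their span is dense in the continuous functions on compact sets \cite{Leshno93}. So some finite sum $\sum_j\lambda_j\sigma(\ip{u_j}z)$ has the required signs. These signs persist when each $u_j$ is averaged over a small ball. The averaged sum equals $F_\psi$ for a bounded $\psi$, because the Gaussian density is bounded below on compact sets. It remains to normalize $\psi$.
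\end{proof}

\begin{lemma}\label{le:quartic}
Let $v_1,v_2$ be unit vectors, let $0<\tau\le1$, and let $G$ be a standard Gaussian vector. There is a polynomial $\psi$ with $\E\psi(G)^2\le81$ such that, for all $z\ne0$,
\[
\E\big[\psi(G)\sigma(\ip Gz)\big]=\frac{|z|}{\sqrt{2\pi}}\Big(\sin^2\angle(z,v_1)\,\sin^2\angle(z,v_2)-\frac{\tau^4}2\Big).
\]
\end{lemma}
\begin{proof}
We may assume $|z|=1$. Put $U_i=\ip G{v_i}$ and $X=\ip Gz$. A Wick product of $j$ factors $U_i$ has second moment at most $j!$. Its conditional expectation given $X$ is the Hermite polynomial $\mathrm{He}_j(X)$ times the product of the corresponding numbers $\ip{v_i}z$ \cite[Chs.~3--4]{Janson}. Direct integration shows that $\sqrt{2\pi}\,\E[\mathrm{He}_j(X)\sigma(X)]$ equals $1,1,-1$ for $j=0,2,4$. Hence
\[
\psi=1-\frac{\tau^4}2-{:}U_1^2{:}-{:}U_2^2{:}-{:}U_1^2U_2^2{:}
\]
satisfies the identity. Its $L^2$ norm is at most $1+2\sqrt2+\sqrt{24}<9$.
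\end{proof}

\end{document}
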